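\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{rem}{\bf Remark}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\begin{document}

\title{Repeat and Reset: A Short Proof of the\\ Mixing Time Bound for $k$-LRU Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Shakkottai, Lui and Subramanian bounded the mixing time of the $k$-LRU
caching algorithm under independent, identically distributed requests. Their
proof expands the stationary distribution over sample paths and then estimates
a conductance. We give a short proof that needs neither step. Requesting an item
$k$ times in a row acts on every level of the cache as one LRU update, so doing
this for $m$ distinct items, where $m$ is the cache size, erases the initial
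state. The resulting bound is at most three times the square root of theirs, for
every popularity distribution for which theirs is defined. For a Zipf$(\alpha)$
law on $n$ items, with $k$, $m$ and $\alpha$ fixed, the exponent of $n$ falls
from $k(k+1)(2m-1)m+4(k\alpha-1)m+6$ to at most $(k-1)m$. A similar argument
recovers their bound for the multi-level algorithm LRU($\boldsymbol m$).
\end{abstract}

\section{Introduction}

A content cache learns which items are popular from the requests that it serves.
Least Recently Used (LRU) admits every requested item. The $k$-LRU algorithm
\cite{martina} is more selective: an item has to pass through $k-1$ lists of
identifiers before it is stored. Such filtering tends to improve the long-run
hit probability, but it can delay the approach to the long run. Li, Shakkottai,
Lui and Subramanian \cite{li} proposed to measure this delay by the mixing time.

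\vspace{0.05in}
\noindent\textbf{\textit{Caching Algorithms as Markov Chains:}}
Under independent, identically distributed requests, the cache state is a finite
Markov chain. The central mixing result of \cite{li}, its Theorem~7, concerns
the $k$-LRU chain, which is not reversible in general. The proof writes each
stationary probability as a sum over classes and subclasses of sample paths and
bounds that sum from both sides. It then passes to a reversible chain, and
applies a congestion estimate and Cheeger's inequality.

\vspace{0.05in}
\noindent\textbf{\textit{Main Contributions:}}
We replace this argument by one observation: \emph{$k$ consecutive requests for
an item perform one LRU update on all $k$ levels.} An LRU list of size $m$
forgets its past after updates by $m$ distinct items. Hence a block of $km$
requests can reset the whole cache, and the mixing time is bounded by the time
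needed to see such a block. This is Theorem~\ref{thm:klru}, which holds for every
popularity distribution. Corollary~\ref{cor:source} deduces
\cite[Theorem~7]{li} with an absolute constant, and Corollary~\ref{cor:zipf}
sharpens its Zipf form.

The companion bound for LRU($\boldsymbol m$), \cite[Theorem~8]{li}, follows in a
similar way. No result of \cite{li} is used in these proofs. We do not revisit
the separate single-level bounds of \cite[Section~V-A]{li}, and we prove no lower
bounds.

\vspace{0.05in}
\noindent\textbf{\textit{Related Work:}}
It is classical that the state of an LRU list is determined by the last $m$
distinct requests. This fact underlies the stationary law \cite{hendricks} and
Fill's convergence analysis \cite{fill} of the move-to-front rule. It also appears
in work on cache predictability \cite{reineke} and on the convergence time of LRU
\cite{hasslinger}. Our proof is an extension of that argument to $k$ levels.

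The step from forgetting to mixing is due to Doeblin \cite{doeblin}, and inputs
that merge all states are familiar from coupling from the past \cite{propp}.
Rosensweig, Menasch\'e and Kurose \cite{rosensweig} used explicit request
sequences to prove ergodicity of cache networks. Gast and Van Houdt study
list-based algorithms through product forms and mean field limits \cite{gast15},
and $k$-LRU and LRU($\boldsymbol m$) through time-to-live approximations
\cite{gast16}. Finally, \cite{li} itself charges $i$ requests to an item at
level $i$ in its stationary formulas. What we add is to make these requests
consecutive and use them to reset the chain. We know of no earlier proof of the
$k$-LRU mixing bound other than that of \cite{li}.

\vspace{0.05in}
\noindent\textbf{\textit{Paper Organization:}}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:doeblin} proves
the one Markov chain fact that we need. Section~\ref{sec:analysis} derives the
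bounds and compares them with those of \cite{li}. Section~\ref{sec:conclusion}
concludes. The proofs for LRU($\boldsymbol m$) are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{\textit{Traffic Model:}}
The items are $1,\dots,n$, and the cache size $m$ satisfies $1\le m<n$. Requests
are independent, and each is for item $j$ with probability $p_j$, where
$p_1\ge\dots\ge p_n>0$. This is the Independent Reference Model (IRM). Time is
counted in requests.

\noindent\textbf{\textit{Popularity Law:}}
The distribution $p$ is arbitrary unless stated otherwise. The Zipf$(\alpha)$
law, for $\alpha\ge0$, is $p_j=Aj^{-\alpha}$ with
$1/A=\sum_{j=1}^n j^{-\alpha}$.

\noindent\textbf{\textit{Caching Algorithms:}}
A \emph{list} is a sequence of at most $m$ distinct items. The \emph{LRU update}
$f_a$ removes $a$ from a list if it is present, puts $a$ at the front, and keeps
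the first $m$ entries. Two properties are immediate:
\begin{enumerate}
\item[(i)] $f_a\circ f_a=f_a$;
\item[(ii)] if $a_1,\dots,a_m$ are distinct, then applying
$f_{a_1},\dots,f_{a_m}$ in this order turns any list into $(a_m,\dots,a_1)$.
\end{enumerate}

A state of \emph{$k$-LRU} consists of $k$ lists, called levels. Level $k$ is the
real cache, and the others hold only identifiers. A request for $a$ applies $f_a$
to level $1$. It applies $f_a$ to level $i\ge2$ if $a$ was in level $i-1$ or
level $i$ just before the request, and otherwise leaves level $i$ unchanged.

A state of \emph{LRU($\boldsymbol m$)} consists of $h$ disjoint, full, ordered
levels of sizes $m_1,\dots,m_h\ge1$, where $m_1+\dots+m_h=m$. On a miss, the
requested item enters the front of level $1$, whose last item is evicted. On a
hit in level $i<h$, the item moves to the front of level $i+1$, whose last item
moves to the front of level $i$. On a hit in level $h$, the item moves to the
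front of that level. In each case the remaining items keep their relative order.

\section{Computation of Mixing Time}\label{sec:doeblin}

For a finite Markov chain with transition matrix $P$ and stationary distribution
$\pi^*$, let
\[
d(t)=\max_{\boldsymbol x}|P^t(\boldsymbol x,\cdot)-\pi^*|_{TV},
\qquad
\tmix(\epsilon)=\min\{t:d(t)\le\epsilon\}\quad(0<\epsilon<1).
\]
As in \cite{li}, $\tmix$ stands for $\tmix(1/2)$. The following lemma is
Doeblin's \cite{doeblin}. It assumes neither reversibility nor irreducibility.

\begin{lemma}\label{lem:doeblin}
Suppose that $P^\ell(\boldsymbol x,\boldsymbol y)\ge g(\boldsymbol y)\ge0$ for
all states $\boldsymbol x,\boldsymbol y$, and that
$w=\sum_{\boldsymbol y}g(\boldsymbol y)>0$. Then $\pi^*$ is unique, and
\[
d(t)\le(1-w)^{\lfloor t/\ell\rfloor},
\qquad
\tmix(\epsilon)\le\ell\left\lceil\frac{\ln(1/\epsilon)}{w}\right\rceil .
\]
In particular, $\tmix\le2\ell/w$.
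\end{lemma}

\begin{IEEEproof}
Let $z$ be the difference of two probability vectors. Its entries sum to zero, so
\[
\|zP^\ell\|_1
=\sum_{\boldsymbol y}\Big|\sum_{\boldsymbol x}z(\boldsymbol x)
\big(P^\ell(\boldsymbol x,\boldsymbol y)-g(\boldsymbol y)\big)\Big|
\le(1-w)\|z\|_1 .
\]
Thus two stationary distributions must coincide. For the bounds, iterate this
inequality from $z=\delta_{\boldsymbol x}-\pi^*$, and use that $P$ does not
increase the $1$-norm and that $1-w\le e^{-w}$.
\end{IEEEproof}

\section{Analysis of Mixing Time}\label{sec:analysis}

\subsection{Mixing Time of Meta-Cache: $k$-LRU}

\begin{theorem}\label{thm:klru}
Under the IRM, $k$-LRU has a unique stationary distribution, and
\begin{equation}\label{eq:main}
\tmix^{k\text{-LRU}}(\epsilon)\le km\left\lceil\frac{\ln(1/\epsilon)}{w}\right\rceil,
\qquad\text{where}\quad
w=\sum_{a_1,\dots,a_m\text{ distinct}}(p_{a_1}\cdots p_{a_m})^k .
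\end{equation}
\end{theorem}

\begin{IEEEproof}
Request an item $a$ exactly $k$ times in a row. The first request applies $f_a$
to level $1$. If the $i$-th request applies $f_a$ to level $i<k$, then $a$ is in
level $i$, so the next request applies $f_a$ to level $i+1$. Every level thus
receives $f_a$ at least once and receives nothing else. By (i), the net effect on
each level is $f_a$.

Now do this for distinct items $a_1,\dots,a_m$ in turn. By (ii), every level ends
as $(a_m,\dots,a_1)$, whatever the initial state. These $km$ requests have
probability $(p_{a_1}\cdots p_{a_m})^k$. Let $g$ take this value at the state
just reached, for each choice of $a_1,\dots,a_m$, and let $g=0$ elsewhere.
Lemma~\ref{lem:doeblin} with $\ell=km$ gives \eqref{eq:main}.
\end{IEEEproof}

It remains to check that \eqref{eq:main} implies the bound of \cite{li}. To state
that bound, put
\[
L=\frac{k(k+1)m}{2},\qquad
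u=\prod_{j=1}^m p_j^{\,k},\qquad
v=\prod_{i=1}^k\ \prod_{l=(i-1)m+1}^{im}p_{n-l+1}^{\,k-i+1},\qquad
\theta=1-\sum_{j=1}^{m-1}p_j .
\]
The product $v$ is defined only when $n\ge km$. Theorem~7 of \cite{li} asserts
that $\tmix^{k\text{-LRU}}=O(B)$, where\footnote{In \cite{li}, $1-\theta$ is
written as a maximum over sets of items that may be requested along a sample
path. It is identified with $p_1+\dots+p_{m-1}$ in the proofs of Lemmas~3 and~4
there. See also Remark~\ref{rem:theta}.}
\begin{equation}\label{eq:B}
B=\left(\frac{n^{km+(m-1)(L-1)}\,u}{\theta^{L-1}}\right)^{4}
\frac{\ln(1/v)}{v^2p_n^2}.
\end{equation}

\begin{corollary}\label{cor:source}
For every popularity distribution with $n\ge km$,
\[
\tmix^{k\text{-LRU}}\le3\sqrt B\le3B .
\]
\end{corollary}

\begin{IEEEproof}
Since $\theta=p_m+\dots+p_n\le np_m$, we have
\begin{equation}\label{eq:theta}
p_1\ge1/n\qquad\text{and}\qquad p_j\ge\theta/n\quad(j\le m).
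\end{equation}
Hence $u\ge n^{-km}\theta^{km-1}\ge n^{-km}\theta^{L-1}$, so the bracket in
\eqref{eq:B} is at least $1$. Also $v\le u\le w$ and $v\le p_n\le1/n\le1/2$.
Therefore $B\ge(n/w)^2\ln2>1$, and Theorem~\ref{thm:klru} gives
$\tmix^{k\text{-LRU}}\le2km/w\le2n/w\le3\sqrt B$.
\end{IEEEproof}

\begin{rem}\label{rem:theta}
If the implied constant may depend on $k$ and $m$, the identification in the
footnote is not needed. The role of $\theta$ in \cite{li} is to give the estimate
$\pi^*(\boldsymbol x)\le L!\,n^{(m-1)(L-1)}u\,\theta^{-(L-1)}$ for all
$\boldsymbol x$. The support of $\pi^*$ has at most $n^{km}$ states. So any value
of $\theta$ for which that estimate holds makes the bracket in \eqref{eq:B} at
least $1/L!$, and $\tmix^{k\text{-LRU}}=O(B)$ follows as above.
\end{rem}

\begin{corollary}\label{cor:zipf}
Fix $k$, $m$ and $\alpha\ge0$. Under the Zipf$(\alpha)$ law, as $n\to\infty$,
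$\tmix^{k\text{-LRU}}=O(n^{(k-1)m})$. Moreover,
\[
\tmix^{k\text{-LRU}}=
\begin{cases}
O(n^{(1-\alpha)km}),&\alpha<1,\\
O((\ln n)^{km}),&\alpha=1,\\
O(1),&\alpha>1.
\end{cases}
\]
\end{corollary}

\begin{IEEEproof}
Choose $a_1,\dots,a_m$ one at a time in \eqref{eq:main}. Each choice excludes at
most $m-1$ items, so
\[
w\ge\Big(\sum_{j\ge m}p_j^k\Big)^m\ge\big(n^{1-k}\theta^k\big)^m,
\]
where the second step is Jensen's inequality. Every $p_j$ is at most
$m^\alpha p_m\le m^\alpha\theta$, so $1\le\theta+(m-1)m^\alpha\theta$. Thus
$\theta$ is bounded away from $0$, which proves the first claim. For the second,
use $w\ge p_m^{km}=(Am^{-\alpha})^{km}$, where $1/A$ is $O(n^{1-\alpha})$,
$O(\ln n)$ and $O(1)$ in the three cases.
\end{IEEEproof}

\begin{rem}
The Zipf bound of \cite[Corollary~5]{li} is $O(n^E\ln n)$, with
$E=k(k+1)(2m-1)m+4(k\alpha-1)m+6$. It follows from Corollary~\ref{cor:zipf},
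because $E-(k-1)m\ge2m(2m-1)-4m+6>0$. For example, at $(k,m,\alpha)=(2,4,0.8)$
the exponent falls from $183.6$ to $1.6$.
\end{rem}

\subsection{Mixing Time of Multi-level Cache: LRU($\boldsymbol m$)}

Let $\boldsymbol x^*$ be the state whose levels, read from level $h$ down to
level $1$, spell $(1,\dots,m)$. Let $e_j$ be the level of item $j$ in
$\boldsymbol x^*$, and put
\[
M=\sum_{j=1}^m e_j=\sum_{i=1}^h i\,m_i,\qquad
U=\prod_{j=1}^m p_j^{e_j},\qquad
V=\prod_{j=1}^m p_{n-j+1}^{e_j}.
\]

\begin{theorem}\label{thm:lrum}
Under the IRM, LRU($\boldsymbol m$) has a unique stationary distribution, and
\[
\tmix^{\text{LRU}(\boldsymbol m)}(\epsilon)\le
2M\left\lceil\frac{\ln(1/\epsilon)}{U^2}\right\rceil .
\]
\end{theorem}

In this notation, Theorem~8 of \cite{li} asserts that
$\tmix^{\text{LRU}(\boldsymbol m)}=O(B')$, where
\begin{equation}\label{eq:Bprime}
B'=\left(\frac{n^{m+(m-1)(M-1)}\,U}{\theta^{M-1}}\right)^{4}
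\frac{\ln(1/V)}{V^2p_n^2}.
\end{equation}

\begin{corollary}\label{cor:lrum}
For every popularity distribution, $\tmix^{\text{LRU}(\boldsymbol m)}\le6B'$.
Under the Zipf$(\alpha)$ law, with $\boldsymbol m$ and $\alpha\ge0$ fixed,
$\tmix^{\text{LRU}(\boldsymbol m)}=O(n^{2M})$ as $n\to\infty$.
\end{corollary}

Both proofs are in the Appendix. The second claim implies the Zipf bound
$O(n^{(4m+4\alpha-6)M+6}\ln n)$ of \cite[Corollary~6]{li}. Indeed, $4m-6\ge2$
when $m\ge2$, and $M=1$ when $m=1$.

\section{Conclusion}\label{sec:conclusion}

Under the IRM, the mixing time of $k$-LRU can be bounded without any knowledge of
its stationary distribution. Repeating each request $k$ times turns every level
into an LRU list, and an LRU list forgets its past. This yields the bound of
\cite{li} in a stronger form, with explicit constants. Our bounds still grow
exponentially with the cache size, since they wait for an uninterrupted block of
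prescribed form. We do not claim that they are tight, and as upper bounds they do
not rank the algorithms by speed.

\appendices
\section{Mixing Time of LRU($\boldsymbol m$)}

\noindent\textbf{Proof of Theorem~\ref{thm:lrum}:}
\begin{IEEEproof}
We steer an arbitrary state to $\boldsymbol x^*$ in two passes. Each pass
requests only the items $1,\dots,m$, and requests item $j$ at most $e_j$ times.

\emph{First pass: contents.} Treat the levels in the order $i=h,\dots,1$, so that
the levels above $i$ already hold the correct sets of items. While some item $j$
with $e_j=i$ is missing from level $i$, request it until it enters that level. It
starts below level $i$ or outside the cache, so this takes at most $i$ requests
and does not touch the higher levels.

Only the last of these requests changes level $i$. It inserts $j$ at the front
and drops the last item. An inserted item therefore survives the next $m_i-1$
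insertions. Hence the first $m_i$ insertions, if that many are needed, involve
distinct items and fill level $i$ with the correct set. So the loop ends, and it
handles each item at most once.

\emph{Second pass: order.} Sort level $h$ by requesting its items once each, in
the reverse of their order in $\boldsymbol x^*$. Then take $i=h-1,\dots,1$. Let
level $i+1$ be $(c_1,\dots,c_s)$, which is already sorted, and let
$(b_1,\dots,b_r)$ be the desired order of level $i$. Request
\[
b_r,\dots,b_1,\ c_s,\dots,c_1 .
\]
View level $i+1$ followed by level $i$ as a single list. A hit in level $i$ moves
the item to the front of this list and changes no other level.

All the requests above are hits in level $i$. Each $b$ starts in level $i$ and
can only move backwards before its turn. After the $b$'s, the list is
$(b_1,\dots,b_r,c_1,\dots,c_s)$, so each $c$ is in last position at its turn. The
list thus ends as $(c_1,\dots,c_s,b_1,\dots,b_r)$. Over this pass, the items of
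level $1$ are requested once and all others twice, so item $j$ is requested at
most $e_j$ times.

The state is now $\boldsymbol x^*$, which a request for item $1$ leaves
unchanged. Append such requests until the sequence has length $2M$. Since
$p_1\ge p_j$ for all $j$, the sequence has probability at least
$\prod_j p_j^{2e_j}=U^2$. Apply Lemma~\ref{lem:doeblin} with $\ell=2M$,
$g(\boldsymbol x^*)=U^2$ and $g=0$ elsewhere.
\end{IEEEproof}

\noindent\textbf{Proof of Corollary~\ref{cor:lrum}:}
\begin{IEEEproof}
By \eqref{eq:theta}, $U\ge n^{-M}\theta^{M-1}$. Also $m+(m-1)(M-1)\ge M$, both
when $m\ge2$ and when $m=M=1$. So the bracket in \eqref{eq:Bprime} is at least
$1$. The exponents $e_j$ are non-increasing, and $V$ assigns the largest of them
to the smallest probabilities, so $V\le U$. Together with $V\le p_n\le1/n\le1/2$,
this gives $B'\ge(n/U)^2\ln2$. Since $M\le m^2<n^2$, Theorem~\ref{thm:lrum} yields
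\[
\tmix^{\text{LRU}(\boldsymbol m)}\le\frac{4M}{U^2}\le\frac{4B'}{\ln2}\le6B' .
\]
Under the Zipf law, $U\ge p_m^M$ and $p_m=m^{-\alpha}p_1\ge m^{-\alpha}/n$, so
$4M/U^2=O(n^{2M})$.
\end{IEEEproof}

\begin{thebibliography}{11}

\bibitem{martina}
V.~Martina, M.~Garetto, and E.~Leonardi, ``A unified approach to the performance
analysis of caching systems,'' in \emph{Proc. IEEE INFOCOM}, 2014,
pp.~2040--2048.

\bibitem{li}
J.~Li, S.~Shakkottai, J.~C.~S. Lui, and V.~Subramanian, ``Accurate learning or
fast mixing? Dynamic adaptability of caching algorithms,'' arXiv:1701.02214,
2017.

\bibitem{hendricks}
W.~J. Hendricks, ``An account of self-organizing systems,''
\emph{SIAM J. Comput.}, vol.~5, 1976.

\bibitem{fill}
J.~A. Fill, ``An exact formula for the move-to-front rule for self-organizing
lists,'' \emph{J. Theoret. Probab.}, vol.~9, 1996.

\bibitem{reineke}
J.~Reineke, D.~Grund, C.~Berg, and R.~Wilhelm, ``Timing predictability of cache
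replacement policies,'' \emph{Real-Time Systems}, vol.~37, 2007.

\bibitem{hasslinger}
G.~Hasslinger, M.~Okhovatzadeh, K.~Ntougias, F.~Hasslinger, and O.~Hohlfeld,
``An overview of analysis methods and evaluation results for caching
strategies,'' \emph{Computer Networks}, vol.~228, 2023; arXiv:2308.02875.

\bibitem{doeblin}
W.~Doeblin, ``Expos\'e de la th\'eorie des cha\^{\i}nes simples constantes de
Markoff \`a un nombre fini d'\'etats,'' \emph{Rev. Math. Union Interbalkanique},
vol.~2, 1938.

\bibitem{propp}
J.~G. Propp and D.~B. Wilson, ``Exact sampling with coupled Markov chains and
applications to statistical mechanics,'' \emph{Random Structures \& Algorithms},
vol.~9, 1996.

\bibitem{rosensweig}
E.~J. Rosensweig, D.~S. Menasch\'e, and J.~Kurose, ``On the steady-state of cache
networks,'' in \emph{Proc. IEEE INFOCOM}, 2013.

\bibitem{gast15}
N.~Gast and B.~Van Houdt, ``Transient and steady-state regime of a family of
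list-based cache replacement algorithms,'' in \emph{Proc. ACM SIGMETRICS}, 2015.

\bibitem{gast16}
N.~Gast and B.~Van Houdt, ``Asymptotically exact TTL-approximations of the cache
replacement algorithms LRU(m) and h-LRU,'' in \emph{Proc. ITC 28}, 2016.

\end{thebibliography}

\end{document}
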